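# Discovering all Most Specific Sentences in Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level-wise algorithm for data mining makes one pass over the data for each level of the theory, so long patterns cost many passes. We determine when this can be avoided, for sentences that are subsets of $n$ attributes and a monotone frequency criterion given as a black box. Let $N$ be the total number of maximal frequent and minimal infrequent sets. For classes of theories closed under fixing and renaming attributes, the only obstruction is a sequence of theories that we call ladders. If the class omits the ladder with $k+1$ rungs, a randomized algorithm finds all most specific sentences in $O(\log^{4k+7}(nN))$ expected passes of $O(nN)$ queries each. If the class contains all ladders, every algorithm with polynomially many queries needs $\Omega(n/\log n)$ passes, even when $N=n+1$. We also show that the exponent has to grow linearly with $k$. For fixed $k$ the method takes time polynomial in $n$ and $N$. This gives output-polynomial algorithms for minimal keys and hypergraph transversals whenever a fixed ladder is excluded.

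## 1 Introduction

Many data mining tasks ask for the sentences of a language that are frequent in a database. When there are too many of them, one reports only the most specific ones. Two costs matter in such a computation: the number of sentences that are tested, and the number of passes over the database.

The two standard methods each control one of these costs. The level-wise algorithm [16] tests a whole level in one pass, but it can test exponentially many sentences, and it needs as many passes as there are levels. Gunopulos, Mannila and Saluja [8] proposed to alternate a randomized greedy search with a computation of hypergraph transversals. A later version of their algorithm [7] makes $O(nN)$ tests, but makes them one after another. Look-ahead heuristics such as [1] often save passes in practice.

It was observed in [8] that a few alternations usually suffice, and the tradeoff against the level-wise method was left for further study. This raises the question of when all most specific sentences can be found in very few passes, however long they are.

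We answer this question for set languages, a black-box criterion, and classes of theories closed under fixing and renaming attributes. With polynomially many tests, polylogarithmically many passes suffice exactly when the class omits some *ladder*. Otherwise nearly $n$ passes are needed. When only the ladder with $k+1$ rungs is excluded, the number of passes is $(\log nN)^{\Theta(k)}$.

The method rests on three facts. A random greedy search can be completed in $O(\log n\log N)$ expected passes. Any most specific sentence can be reached from any other by $O(\log n\log N)$ exchange steps. Finally, an exchange step is a smaller instance of the same problem, and if we solve these instances alternately from above and from below, a deep recursion exhibits a ladder. The first two facts hold for every theory of sets. No separate transversal computation is used.

Some parts of the method are classical. The parallel greedy procedure is due to Karp, Upfal and Wigderson [10], who proved a bound of $O(\sqrt n)$ rounds. The exchange step goes back to Lawler, Lenstra and Rinnooy Kan [14]. The hardness of ladders follows the argument of Bshouty and Cleve [3] for read-once formulas. To our knowledge the bounds in terms of $\log N$, the alternating recursion, the classification and the lower bound on the exponent are new.

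Sequentially, the problem is equivalent to hypergraph dualization [2]. This can be done in quasi-polynomial time [6, 5], but not in polynomial time under the Exponential Time Hypothesis [13]. Tractable special cases include those of [12, 14, 15, 17]. For an explicitly given hypergraph, polylogarithmic parallel time is known with quasi-polynomial work in general [4], and with polynomial work for bounded edge size [11]. Our algorithm needs only a black box, and does polynomial work on every class that excludes a ladder.

Section 2 gives the model and states the results. Section 3 presents the algorithm, and Section 4 proves the lower bounds. In Section 5 we consider frequent sets, keys and transversals. Section 6 lists some open questions.

## 2 Theory extraction in passes

Let $R$ be a set of $n\ge2$ attributes. A *theory* $Th$ is a family of subsets of $R$ that is closed under taking subsets. Its members are *frequent*, and the other sets are *infrequent*. The most specific sentences are the maximal frequent sets. Together with the minimal infrequent sets they form the *border* [16], whose size we denote by $N$. We write $X+a$ and $X-a$ for adding and removing an attribute. Logarithms are binary.

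A *query* asks whether a set is frequent. A *pass* is a list of queries, chosen from the answers to earlier passes. An algorithm that is always correct on all theories has to query every border set [16], so we measure efficiency in terms of $n$ and $N$.

**Problem 1** *Find all maximal frequent sets of a theory, using $(nN)^{O(1)}$ queries and as few passes as possible.*

For $A\subseteq B\subseteq R$, the *interval* $[A,B]$ consists of the sets between $A$ and $B$. The corresponding *minor* of $Th$ is the theory $\{X\subseteq B\setminus A\mid A\cup X\in Th\}$. We denote the maximal frequent sets of the interval by $Bd^+[A,B]$, and its minimal infrequent sets by $Bd^-[A,B]$. The former have the form $F\cap B$, and the latter the form $T\cup A$, for border sets $F$ and $T$ of $Th$. So the border of an interval has at most $N$ members.

The *dual* of $Th$ is $\{X\mid R\setminus X\notin Th\}$. Complementation exchanges its maximal frequent sets with the minimal infrequent sets of $Th$. A query to the dual costs one query to $Th$.

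The *ladder* $\Lambda_h$ is the theory on the attributes $x_1,y_1,\dots,x_h,y_h$ whose minimal infrequent sets are
$$\{x_1,y_1\},\quad\{x_1,x_2,y_2\},\quad\dots,\quad\{x_1,\dots,x_h,y_h\}.$$
The pairs $(x_i,y_i)$ are its *rungs*. Its maximal frequent sets are the complements of the sets $\{y_1,\dots,y_{i-1},x_i\}$ and of $\{y_1,\dots,y_h\}$, so its border has size $2h+1$. Every ladder has the shorter ones as minors. Let $\lambda(Th)$ be the largest $h$ such that $\Lambda_h$ is a minor of $Th$ up to renaming, and let $\lambda(Th)=0$ if there is none.

Our algorithms are always correct. Our lower bounds also allow error probability $1/3$ and unlimited computation. They refer to the expected numbers of queries and passes.

**Theorem 2** *Let $\mathcal C$ be a class of theories closed under minors and renaming of attributes.*

*(a) Suppose that $\Lambda_{k+1}\notin\mathcal C$ for some fixed $k\ge0$. Then the border of any theory in $\mathcal C$ can be found in $O(\log^{4k+7}(nN))$ expected passes of at most $2n(N+1)$ queries each, and in expected time $(nN)^{O(k+1)}$. The algorithm does not need to know $\mathcal C$, $k$ or $N$.*

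*(b) Suppose that $\mathcal C$ contains all ladders. Then every algorithm for Problem 1 on $\mathcal C$ needs $\Omega(n/\log n)$ passes on some theories with $N=n+1$.*

**Theorem 3** *Fix $k\ge15$. Every algorithm for Problem 1 on the class of all theories with $\lambda(Th)\le k$ needs $\Omega(\log^{k/3-5}(nN))$ passes on infinitely many of them.*

## 3 A randomized algorithm for computing the border

We use the abbreviations
$$\ell(M)=(\lfloor\log n\rfloor+1)(\lfloor\log M\rfloor+1),\qquad \ell=\ell(N).$$

We start with the computation of one most specific sentence. The following procedure is the one of [10]. It performs many steps of the random greedy search of [8] at once.

**Algorithm Extend($A,B$)** Given a frequent set $A\subseteq B$, find a member of $Bd^+[A,B]$.

1. Set $X:=A$.
2. In one pass, compute $C:=\{a\in B\setminus X\mid X+a\text{ is frequent}\}$. If $C=\emptyset$, return $X$.
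3. Choose a random permutation $c_1,c_2,\dots$ of $C$. In one pass, query all sets $X\cup\{c_1,\dots,c_j\}$. Replace $X$ by the largest frequent one, and go to Step 2.

Each pass has at most $n$ queries. We call an execution of Step 3 a *round*.

**Lemma 4** *Let $M=|Bd^+[A,B]|$. The probability that Extend($A,B$) makes more than $t$ rounds is at most $4^{\ell(M)}(3/4)^t$.*

Proof: Call a member of $Bd^+[A,B]$ *alive* if it contains $X$. Divide the run into epochs. An epoch that begins with the alive family $\mathcal A$ ends when at most half of $\mathcal A$ is alive, or when the last round has been made. Some set is always alive, so there are at most $\lfloor\log M\rfloor+1$ epochs.

Within an epoch, call an attribute *rare* if it belongs to at most half of the members of $\mathcal A$. Let $P$ be the set of rare attributes in $C$. This set can only shrink during the epoch.

A round that adds a rare attribute ends the epoch. So does a round that adds all of $C$. So does a round whose first rejected attribute is not rare, because afterwards no alive set contains that attribute. In particular, a round with $P=\emptyset$ ends the epoch.

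Suppose that $P\neq\emptyset$, and condition on the part of the permutation before the first rare attribute. Let $X'$ be the union of $X$ and this part. If $X'$ is infrequent, the epoch ends. Otherwise let
$$P'=\{a\in P\mid X'+a\text{ is frequent}\}.$$
The first rare attribute is uniformly distributed in $P$. If it lies in $P'$, it is added and the epoch ends. If not, the round replaces $P$ by $P'$. When $|P'|>|P|/2$, the first case has probability more than $1/2$.

Thus every round, whatever happened before, has probability at least $1/2$ of either ending the epoch or halving a nonempty $P$. Call such a round successful. An epoch has at most $\lfloor\log n\rfloor+2$ successful rounds, so the run has at most $2\ell(M)$. If $Z$ counts the heads in $t$ fair coin tosses, Markov's inequality gives
$$\Pr[Z\le z]\le 2^z\,E[2^{-Z}]=2^z(3/4)^t.\tag{1}$$
The lemma follows by taking $z=2\ell(M)$. □

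The next lemma shows that the other most specific sentences are only a few exchanges away.

**Lemma 5** *Let $\mathcal F$ be an antichain of $M$ subsets of $R$, and consider a directed graph on $\mathcal F$. Assume that for all $F,F^*\in\mathcal F$ and $x\in F^*\setminus F$ there is an arc from $F$ to a superset of $(F\cap F^*)+x$. Then every member of $\mathcal F$ can be reached from every other by at most $\ell(M)$ arcs.*

Proof: Fix the target $F^*$. We move only along arcs given by the assumption, so the intersection of the current set $F$ with $F^*$ only grows.

A phase begins by setting $D=F^*\setminus F$. Call a member of $\mathcal F$ *far* if it omits more than half of $D$. Let $\mathcal G$ be the family of far sets that contain $F\cap F^*$, for the current $F$.

As long as $F$ is far, it belongs to $\mathcal G$. By averaging, some $x\in D$ is then omitted by more than half of the members of $\mathcal G$. All these members contain $F\cap F^*$, so $x\notin F$. Following the arc for $x$ reduces $\mathcal G$ to less than half its size.

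After at most $\lfloor\log M\rfloor+1$ moves, $F$ is not far, and so $|F^*\setminus F|\le|D|/2$. We then begin a new phase. After at most $\lfloor\log n\rfloor+1$ phases we have $F^*\subseteq F$, and hence $F=F^*$. □

The complete algorithm is the following procedure, called with $A=\emptyset$ and $B=R$.

**Algorithm All_Borders($A,B$)** Find $Bd^+[A,B]$ and $Bd^-[A,B]$.

1. Query $A$ and $B$. If $A$ is infrequent, return $(\emptyset,\{A\})$. If $B$ is frequent, return $(\{B\},\emptyset)$.
2. Set $\mathcal S:=\{\text{Extend}(A,B)\}$ and $\mathcal T:=\emptyset$.
3. While $\mathcal S$ has unmarked members, mark them all, and do the following in parallel for each newly marked $F$ and each $x\in B\setminus F$:
   - (a) Compute the border of $[A+x,F+x]$ by running All_Borders *for the dual theory* on the interval of complements.
   - (b) Add $Bd^-[A+x,F+x]$ to $\mathcal T$.
   - (c) For each $G\in Bd^+[A+x,F+x]$ in parallel, add Extend($G,B$) to $\mathcal S$.
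4. Return $(\mathcal S,\mathcal T)$.

Computations that run in parallel share their passes. A call is *trivial* if it returns in Step 1.

**Lemma 6** *All_Borders is correct for every theory, and each call executes the while loop at most $\ell+1$ times.*

Proof: We use induction on $|B\setminus A|$. Trivial calls are clearly correct.

Every set put into $\mathcal S$ belongs to $Bd^+[A,B]$. Imagine that Steps 3(a) and 3(c) are carried out in advance for all $F\in Bd^+[A,B]$, and draw an arc from $F$ to each resulting set. Let $F^*\in Bd^+[A,B]$ and $x\in F^*\setminus F$. Then $(F\cap F^*)+x$ is a frequent member of $[A+x,F+x]$, so it is contained in one of the sets $G$. Hence Lemma 5 applies. The while loop is a breadth-first search of this graph, so it finds all of $Bd^+[A,B]$ and stops after at most $\ell+1$ iterations.

If $T\in Bd^-[A+x,F+x]$, then $T-x\subseteq F$ is frequent, and so $T\in Bd^-[A,B]$. Conversely, let $T\in Bd^-[A,B]$. Since $A$ is frequent, there is an $x\in T\setminus A$. Some $F\in Bd^+[A,B]$ contains $T-x$, and this $F$ omits $x$. So $T$ is found in Step 3(b). □

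The purpose of passing to the dual in Step 3(a) is the next lemma. The initial call has depth $0$.

**Lemma 7** *If some call at depth $2h-1$ is not trivial, then $\Lambda_h$ is a minor of $Th$.*

Proof: Let $[A_j,B_j]$, for $0\le j\le2h-1$, be the intervals of this call and its ancestors, all written in terms of $Th$. The sets $A_j$ increase with $j$, and the sets $B_j$ decrease.

At depth $2i-2$ the algorithm chooses an attribute $x_i\in B_{2i-2}\setminus A_{2i-2}$ and passes to an interval with
$$x_i\in A_{2i-1},\qquad B_{2i-1}-x_i\text{ frequent}.$$
Dually, for $i<h$, at depth $2i-1$ it chooses $y_i\in B_{2i-1}\setminus A_{2i-1}$ and passes to an interval with
$$y_i\notin B_{2i},\qquad A_{2i}+y_i\text{ infrequent}.$$
The last call is not trivial, so its interval contains a frequent set $Z$ and an infrequent set $Z+y_h$.

The $2h$ attributes $x_i,y_i$ are distinct, because each is chosen in an interval where the earlier ones are fixed. The set $Z$ contains every $x_i$ and no $y_i$. Put $W=Z\setminus\{x_1,\dots,x_h\}$, and let $X$ lie in $[W,\,Z\cup\{y_1,\dots,y_h\}]$.

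Suppose that $X$ contains $\{x_1,\dots,x_i,y_i\}$. If $i=h$, then $X\supseteq Z+y_h$. If $i<h$, then $A_{2i}$ is a subset of $Z$ that omits $x_{i+1},\dots,x_h$, so $X\supseteq A_{2i}+y_i$. In both cases $X$ is infrequent.

Suppose that $X$ contains none of these sets. If it contains every $x_i$, then $X=Z$. Otherwise let $i$ be the first index with $x_i\notin X$. Then $X$ omits $y_1,\dots,y_{i-1}$. Since $B_{2i-1}$ contains $Z$ and $y_i,\dots,y_h$, we get $X\subseteq B_{2i-1}-x_i$. In both cases $X$ is frequent. So this minor is $\Lambda_h$. □

**Theorem 8** *Fix $k$. If $\lambda(Th)\le k$, then All_Borders makes $(nN)^{O(k+1)}$ queries, takes time $(nN)^{O(k+1)}$, and uses $O(\ell^{2k+2})$ expected passes.*

Proof: By Lemma 7, all calls at depth $2k+1$ are trivial. A call makes at most $nN$ recursive calls and at most $1+nN^2$ runs of Extend, and each run has at most $n$ rounds. This gives the bounds on queries and time. It also bounds the total number of runs by some $K=(nN)^{O(k+1)}$.

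Let $g$ be the largest number of passes made by a run of Extend. Lemma 4 gives $\Pr[g>2t+1]\le K4^\ell(3/4)^t$. Hence $E[g]=O(\ell+\log K)=O(\ell)$.

Let $p_j$ be the largest number of passes made by a call at depth $j$. Then $p_{2k+1}\le1$, and by Lemma 6
$$p_j\le1+g+(\ell+1)(p_{j+1}+g).$$
It follows that $p_j+g+1\le(\ell+3)(p_{j+1}+g+1)$. Therefore $p_0\le(g+2)(\ell+3)^{2k+1}$. □

These passes can still be very long. We shorten them by querying a sample and inferring the other answers, as is done in active learning [9]. Lemma 4 makes this possible in few passes.

**Lemma 9** *On any theory, an algorithm that makes $p$ expected passes of at most $Q$ queries each can be simulated in $O(\ell\,(p\log(2Q)+\log(2N)))$ expected passes of at most $2n(N+1)$ queries each.*

Proof: We maintain a family $\mathcal B$ of border sets, initially empty. A set is *decided* if it is a subset of a frequent member of $\mathcal B$, or a superset of an infrequent member.

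To simulate a pass, repeat the following stage until all its queries are decided. Draw $t=2(|\mathcal B|+1)$ undecided queries, independently and uniformly, and ask them. In parallel, extend each frequent one to a maximal frequent set and shrink each infrequent one to a minimal infrequent set, using Extend for $Th$ or for its dual. Add the results to $\mathcal B$. By Lemma 4, a stage takes $O(\ell)$ expected passes, each of at most $2n(N+1)$ queries.

For the analysis, reveal the draws and their border sets one at a time. Call a draw *useful* if it is still undecided, or if at least half of the queries undecided at the start of the stage have become decided. Given the past, each draw is useful with probability at least $1/2$. So with probability at least $1/2$ there are $t/2$ or more useful draws.

An undecided draw yields a new border set. Such a stage therefore halves the number of undecided queries or doubles $|\mathcal B|+1$. The first event happens at most $\log(2Q)$ times per simulated pass, and the second at most $\log(N+1)$ times in all. The expected number of stages is thus at most $2(p\log(2Q)+\log(N+1))$. □

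Proof of Theorem 2(a): Every theory in $\mathcal C$ has $\lambda(Th)\le k$. Apply Lemma 9 to All_Borders, with $p=O(\ell^{2k+2})$ and $\log(2Q)=O(\log(nN))$. Since $\ell=O(\log^2(nN))$, the expected number of passes is $O(\log^{4k+7}(nN))$. Each stage takes time polynomial in $n$, $N$ and $Q$. □

## 4 Lower bounds on the number of passes

Both lower bounds come from one lemma, proved in the manner of [3]. Consider a theory $Th$ on $m$ pairs of attributes $(x_i,y_i)$, which are scanned in some fixed order. Pair $i$ is *active* in $X$ if $x_i\notin X$ or $y_i\in X$. For $\sigma\in\{0,1\}^m$, let $Th_\sigma$ be obtained by exchanging the two names in each pair with $\sigma_i=1$.

**Lemma 10** *Assume the following.*

*(i) If $X$ has at least $r$ active pairs, then the pairs up to and including the $r$-th active one determine whether $X$ is frequent.*

*(ii) If $\sigma$ has three or more ones, then $Th_\sigma\ne Th$.*

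*Then an algorithm that identifies each $Th_\sigma$ with at most $Q$ expected queries needs, for some $\sigma$, at least $(m-8)/(12\lceil r+\log Q+8\rceil)$ expected passes.*

Proof: The vectors $\sigma$ with $Th_\sigma=Th$ form a linear space over $GF(2)$. The average weight in such a space is half the size of its support. By (ii), the support has at most four elements. So each theory equals $Th_\sigma$ for at most $16$ vectors $\sigma$.

Suppose that the algorithm makes at most $p$ expected passes for each $\sigma$. Stop it before it exceeds $4p$ passes or $4Q$ queries. It still succeeds with probability at least $1/6$. Choose $\sigma$ uniformly, and fix the random bits of the algorithm so that this remains true.

Let $w=3\lceil r+\log Q+8\rceil$, and suppose that $4pw\le m-8$. Divide the scanning order into windows of $w$ pairs. Call a query of pass $j$ *good* if, with the roles given by $\sigma$, it has at least $r$ active pairs in window $j$. By (i), the answer to a good query is determined by the bits of $\sigma$ in the first $j$ windows.

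By induction, the first $j-1$ windows determine whether all queries before pass $j$ are good. If so, they also determine the queries of pass $j$. In a fixed set, pair $i$ is active for at least one of the two values of $\sigma_i$. So by (1), each query of pass $j$ fails to be good with conditional probability at most $2^r(3/4)^w\le1/(256Q)$. Hence all queries are good, except with probability $1/64$.

When all queries are good, the output does not depend on the last eight bits of $\sigma$. It is then correct for at most $16$ of their $256$ values. The success probability is at most $1/64+1/16<1/6$, a contradiction. □

Proof of Theorem 2(b): Scan the rungs of $\Lambda_m$ in increasing order. If $i$ is the first active pair of $X$, then $X$ is frequent exactly when $x_i\notin X$. So (i) holds with $r=1$. Exchanging any pair other than the last changes the unique largest minimal infrequent set, so (ii) holds. Apply Lemma 10 with $n=2m$, $N=n+1$ and $Q=n^{O(1)}$. □

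For Theorem 3 we need theories that hide their later attributes as a ladder does, but have no long ladder as a minor.

Fix $s\ge1$, take a base $b\ge3$, and let $m=b^s-1$. Write each $t\in\{0,\dots,m\}$ with $s$ digits in base $b$, and let $d(t)$ be the sum of its digits. For $S\subseteq\{1,\dots,m\}$ define
$$c_S(t)=|\{i\in S\mid i\ge t\}|,\qquad \tau(S)=\max\{t\in\{0,\dots,m\}\mid c_S(t)\ge d(t)\}.$$
Thus a clock counts down from $m$, and stops once it has met at least as many elements of $S$ as its digit sum. The function $\tau$ is monotone in $S$, and changing $S$ at positions below $\tau(S)$ does not change it.

For a set $X$ of attributes, let $S_1(X)=\{i\mid y_i\in X\}$ and $S_2(X)=\{i\mid x_i\notin X\}$. Define
$$D_{s,b}=\{X\mid\tau(S_1(X))\le\tau(S_2(X))\}.$$
This family is closed under taking subsets, so it is a theory.

**Lemma 11** *(a) For each $\theta$ there is a partition of $\{1,\dots,m\}$ into at most $s+1$ ranges such that the truth of $\tau(S)>\theta$ depends only on the number of elements of $S$ in each range.*

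*(b) For fixed $S$, inserting one element can give at most $s+1$ different values of $\tau$. Deleting one element can give at most two.*

Proof: Part (a) is trivial for $\theta<0$ and $\theta>m$. For $0\le\theta\le m$, let $U(\theta)$ consist of the numbers obtained from $\theta$ by raising one digit that is less than $b-1$ by one, and setting all lower digits to zero. Then $|U(\theta)|\le s$.

Let $\theta<t\le m$. The highest digit in which $t$ and $\theta$ differ gives a number $t'\in U(\theta)$ each of whose digits is at most the corresponding digit of $t$. So $\theta<t'\le t$, and either $t'=t$ or $d(t')<d(t)$.

If $c_S(t)\ge d(t)$, then also $c_S(t')\ge d(t')$. Hence $\tau(S)>\theta$ holds exactly when $c_S(t')\ge d(t')$ for some $t'\in U(\theta)$. This proves (a).

For (b), let $\theta=\tau(S)$. Suppose that an insertion gives a value $t>\theta$ with $t'\ne t$. Then
$$c_S(t')\ge c_S(t)\ge d(t)-1\ge d(t'),$$
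which contradicts $t'>\tau(S)$. So the new value lies in $U(\theta)\cup\{\theta\}$.

Deleting an element below $\theta$ leaves $\tau$ unchanged. Deleting any other element lowers $c_S(t)$ by one for all $t\le\theta$. The new value is at most $\theta$, so it is the same for all such elements. □

**Lemma 12** *The theory $D_{s,b}$ has $\lambda(D_{s,b})\le3s+5$ and $N\le2(m+1)^{2sb}$. Scanned from $m$ down to $1$, it satisfies the assumptions of Lemma 10 with $r=2sb$.*

Proof: Suppose that an interval with bottom $W$ gives a ladder with rungs $(u_1,v_1),\dots,(u_h,v_h)$. Put $Z=W\cup\{u_1,\dots,u_h\}$. For $i<j$,
$$Z-u_j+v_i\text{ is infrequent},\qquad Z-u_j+v_j\text{ is frequent}.\tag{2}$$
Each attribute is on the $x$-side or on the $y$-side. This divides the rungs into four types, according to the sides of $u_i$ and $v_i$. We apply (2) to rungs of the same type.

Suppose that $u_i$ and $v_i$ are on the same side. In all the sets in (2), the clock of the other side has the same value as in $Z$. Being frequent then amounts to comparing one clock with a fixed number. By (2), the attributes $v_i$ have their positions in different ranges of Lemma 11(a). So each of these two types has at most $s+1$ rungs.

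Suppose that $u_i$ and $v_i$ are on different sides. The two sets in (2) agree on the side of $u_j$. So the clock on the side of the $v_i$ takes pairwise different values on the sets $Z+v_i$. Adding a $y$-attribute is an insertion into $S_1$, and adding an $x$-attribute is a deletion from $S_2$. By Lemma 11(b), these two types have at most $s+1$ and $2$ rungs. Altogether $h\le3s+5$.

Next we count border sets. A set $S$ has at most $sb$ elements at or above $\tau(S)$, because the clock did not stop earlier. These elements determine $\tau(S)$. The attributes at positions below the value of their clock can be changed freely. So a maximal frequent set contains all of them, and a minimal infrequent set contains none. A border set is therefore determined by its kind and by two sets of at most $sb$ positions. This gives the bound on $N$.

For (i), suppose that the $2sb$-th active pair is at position $t$. Then one of $S_1(X)$ and $S_2(X)$ has at least $sb$ elements at or above $t$, so its clock has stopped by then. The positions from $m$ down to $t$ show whether and where each clock has stopped. They therefore decide the comparison.

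For (ii), note that $X_0=\{x_1,\dots,x_m\}$ is a maximal frequent set, since $\tau(\emptyset)=0$ and $\tau(\{i\})\ge1$. Exchanging the pairs in a set $J$ with $|J|\ge3$ turns $X_0$ into a set $X$ with $S_1(X)=S_2(X)=J$. Since $c_J(2)\ge2=d(2)$, we have $\tau(J)\ge2$. So the missing attribute of pair $1$ can be added to $X$ without changing either clock. Thus $X$ is not maximal, and the exchange does not preserve the theory. □

Proof of Theorem 3: Take $s=\lfloor(k-5)/3\rfloor$, and let $b$ grow. By Lemma 12, all renamings of $D_{s,b}$ belong to the class, and $\log(nN)=O(b\log b)$. With $Q=(nN)^{O(1)}$, Lemma 10 gives a lower bound of
$$\Omega(b^{s-1}/\log b)=\Omega(\log^{s-2}(nN))$$
passes. Finally, $s-2\ge k/3-5$. □

## 5 Finding frequent sets and minimal keys

We first give some conditions that exclude long ladders. A theory is *$k$-extendible* [18] if, whenever $A\subseteq B$ and both $B$ and $A+x$ are frequent, $B+x$ can be made frequent by deleting at most $k$ elements of $B\setminus A$. The common independent sets of $k$ matroids are an example [18].

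**Theorem 13** *We have $\lambda(Th)\le k$ in each of the following cases.*

*(a) Every minimal infrequent set has at most $k+1$ attributes, or every attribute lies in at most $k$ minimal infrequent sets.*

*(b) $Th$ is $k$-extendible.*

*(c) $Th$ consists of the frequent sets, for any support threshold, of a 0/1 relation with at most $k$ zeros in each column.*

Proof: Suppose that an interval with bottom $W$ gives the minor $\Lambda_h$, where $h\ge1$.

(a) Each minimal infrequent set of the minor is the trace of a minimal infrequent set of $Th$. One of them has $h+1$ attributes, and $x_1$ lies in all $h$ of them.

(b) Take $A=W\cup\{x_2,\dots,x_h\}$, $B=A\cup\{y_1,\dots,y_h\}$ and $x=x_1$. All $h$ elements of $B\setminus A$ have to be deleted.

(c) Let $z(X)$ count the rows that have a zero in some column of $X$. There is an integer $t$ such that $X$ is frequent exactly when $z(X)\le t$. Since $W+x_1+y_1$ is infrequent, we have $z(W+x_1)\ge t+1-k$. Adding $x_2,\dots,x_h$ in turn raises $z$ each time, for otherwise $\{x_1,\dots,x_h,y_h\}$ would not be minimal in the minor. The resulting set is frequent, so $t+1-k+(h-1)\le t$. □

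In cases (b) and (c), both kinds of border sets can be arbitrarily long, and both families can have arbitrarily large VC-dimension. The sets of size at most $n/2$ are an example with $k=1$.

For keys, the theory consists of the sets of attributes on which some two rows of the relation agree. Its minimal infrequent sets are the minimal keys. For a hypergraph, the theory consists of the vertex sets that contain no edge. Its maximal frequent sets are the complements of the minimal transversals.

**Theorem 14** *Fix $k$. For relations and hypergraphs whose theory has $\lambda(Th)\le k$, all minimal keys, respectively all minimal transversals, can be computed deterministically in time polynomial in the combined size of input and output. They can also be computed by a randomized parallel algorithm with work polynomial, and expected time polylogarithmic, in that size.*

Proof: Each maximal non-key is the set of all attributes on which some pair of rows agree. For a hypergraph, each minimal infrequent set is an edge. In both cases $N$ is polynomial in the size of input and output, and a query takes polynomial work and polylogarithmic parallel time.

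The time bound of Theorem 8 holds for every choice of permutations in Extend, which gives the deterministic algorithm. Between passes, All_Borders only draws permutations, forms unions and complements, and removes duplicates by sorting. These operations take polynomial work and polylogarithmic parallel time, so the parallel bound also follows from Theorem 8. □

## 6 Discussion

For set languages and classes closed under minors and renaming, the possibility of mining in few passes is decided by ladders. If a ladder is excluded, randomized greedy search and exchanges find all most specific sentences in polylogarithmically many passes, however long the sentences are. The exponent grows linearly with the length of the excluded ladder. The best constant lies between $1/3$ and $4$, and we have not determined it.

The lower bounds concern algorithms that learn only whether a set is frequent. They do not apply to algorithms that inspect rows or use exact frequencies. We have not tested the algorithm on data, and its worst-case bounds are useful only for small $k$.

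Two questions seem worth pursuing. One is to find the corresponding obstructions for languages that are not families of sets, such as episodes. The other is to classify the minor-closed classes whose borders can be found in polynomial *sequential* time. Excluding a ladder is sufficient for this by Theorem 8. It is not necessary, since the ladders and their minors are easy to identify one attribute at a time.
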